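\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Nw}{\mathcal N}
\newcommand{\Mach}{\mathcal M}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the undecidability of convergence of the Perron--Newton method for Markovian Binary Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Perron iteration and the Perron--Newton method solve the quadratic vector equation (QVE) of a Markovian Binary Tree, and are designed for close-to-critical problems. We prove that it is undecidable whether the Perron--Newton method converges on a QVE with rational coefficients, when it is run in exact arithmetic with its standard starting vector and normalization. This holds in one fixed dimension, for problems arbitrarily close to critical, on which the method never breaks down and is locally quadratically convergent. Hence no computable function bounds the number of steps that it needs. Convergence of the Perron iteration is undecidable too. In that case the spectral radius of the mean matrix is arbitrarily close to one, but the survival probabilities are not small. Both constructions use nonsymmetric bilinear forms. We complement them with an open set of close-to-critical QVEs of size two on which both methods fail for every choice of the bilinear form.
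\end{abstract}

\section{Introduction}
A Markovian Binary Tree is a branching process with $N$ types, in which each individual either dies or is replaced by two individuals. Its extinction probability is the minimal nonnegative solution $x^\ast$ of the quadratic vector equation (QVE)
\begin{equation}\label{qve}
x=a+b(x,x).
\end{equation}
Here $a\ge0$, the bilinear map $b(x,y)_i=\sum_{j,k}b_{ijk}x_jy_k$ has nonnegative coefficients, and the all-ones vector $e$ is a solution. We assume that the mean matrix $R:=b(e,\cdot)+b(\cdot,e)$ is irreducible, that $\rho(R)>1$, and that $x^\ast>0$. The survival probability is $y^\ast:=e-x^\ast$. We call the problem \emph{$\eps$-close to critical} if $\rho(R)<1+\eps$ and $\|y^\ast\|<\eps$. All norms are maximum norms.

The classical iterations \cite{BKT} and Newton's method \cite{HLR} converge monotonically to $x^\ast$, but slow down near criticality. Meini and Poloni \cite{MP} proposed the Perron iteration as a remedy. They proved that its local convergence factor tends to zero along an analytic family of problems that reaches a critical problem with irreducible $R$. They also observed numerically that it can fail far from criticality.

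Bini, Meini and Poloni \cite{BMP} proved that \emph{if} the Perron iteration converges to a vector $y\le e$, then $y=y^\ast$. They introduced the Perron--Newton method and argued that it converges sufficiently close to criticality. They also noticed that both methods depend on the bilinear form chosen to represent $b(x,x)$, and recommended the symmetric one on experimental grounds.

In this paper we ask how far these results can be improved. The hypothesis $y\le e$ turns out to be superfluous. The hypothesis of convergence, instead, is not equivalent to any condition that an algorithm can check. Our main result concerns the Perron--Newton method, in exact arithmetic and with its standard start and normalization. There is a fixed $N$ such that, for every $\eps>0$, its convergence is undecidable on rational QVEs of size $N$ that are $\eps$-close to critical. For the Perron iteration we prove the same with $\rho(R)<1+\eps$, but without the bound on $y^\ast$. The difficulty lies in the methods and not in the equation, since the classical Newton method approximates $x^\ast$ in polynomial time \cite{ESY}.

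In these two theorems the bilinear form is part of the input, and is not symmetric. We show separately that no choice of the form guarantees convergence, even for $N=2$ and arbitrarily close to criticality. This is consistent with \cite{MP}: it means that the required closeness cannot be measured by $N$, $\rho(R)$ and $\|y^\ast\|$ alone.

Undecidability is well known for dynamical systems that can be designed freely. Machines are simulated by differential equations with a two-phase clock \cite{Bra}, by polynomial differential equations \cite{GCB}, and, after a change of time, by polynomial flows on compact sets \cite{CMP}. Recent results cover Lyapunov stability \cite{Kor} and iterated polynomial maps \cite{Pos}. Our Lemma~\ref{machine} is a variant of the constructions in \cite{Bra,GCB,CMP,Kor}, and we claim no novelty for its ideas. The set of good starting points for Newton's method can also be undecidable in the real-number model of \cite{BCSS}, which is a different notion from the one used here. Our task is to carry out a simulation under the constraints of \eqref{qve}: the coefficients are probabilities, the starting vector is prescribed, and halting must lead to the solution.

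Section~\ref{methods} recalls the two methods, and Section~\ref{limit} removes the hypothesis $y\le e$. Section~\ref{forms} gives the examples of size two. Sections~\ref{encoding} and~\ref{building} provide the tools for the reductions, which are carried out in Section~\ref{secPI} for the Perron iteration and in Section~\ref{secPN} for the Perron--Newton method. Section~\ref{concl} lists what remains open.

\section{The two Perron-based methods}\label{methods}
With $y=e-x$ and $H_y:=b(\cdot,e)+b(e-y,\cdot)$, equation \eqref{qve} reads $y=H_yy$. Let $w$ be the Perron vector of $R^T$. When $H_y$ is nonnegative and irreducible, let $u=G(y)$ be its Perron vector, normalized by $w^T(u-H_uu)=0$, that is,
\begin{equation}\label{norm}
w^Tb(u,u)=(\rho(R)-1)\,w^Tu .
\end{equation}
The \emph{Perron iteration} is $y^{(k+1)}=G(y^{(k)})$, with $y^{(0)}=0$ as in \cite{MP}. The \emph{Perron--Newton method} \cite[Algorithm~1]{BMP} starts from $y^{(0)}=e$ and repeats the step
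\[
y^+=y-(I-JG_y)^{-1}(y-G(y)),
\]
where $JG_y$ is the Jacobian of $G$. A dot will denote the derivative of a function of $y$ in the direction $y^+-y$. Thus the Newton step is characterized by
\begin{equation}\label{dot}
y^+=y+\dot y=u+\dot u .
\end{equation}
We call a run \emph{regular} if every iterate satisfies $y\le e$ and $H_y>0$, and, for the Perron--Newton method, $I-JG_y$ is nonsingular. Newton iterates may have negative entries.

\section{On the hypotheses of the limit theorem}\label{limit}
Under our standing assumptions, \cite[Theorem~3]{BMP} states that a limit $y\le e$ of the Perron iteration equals $y^\ast$. The inequality holds automatically.

\begin{theorem}\label{thlimit}
If the Perron iteration is well defined from some starting vector and converges, then its limit is $y^\ast$. In particular, $G$ has no other fixed point.
\end{theorem}
\begin{proof}
The limit $y$ is nonnegative, and it is nonzero because \eqref{norm} bounds $\|G\|$ from below. In the limit we have $H_yy=\lambda y$ and $w^TH_yy=w^Ty$. Hence $\lambda=1$, and $x=e-y\le e$ solves \eqref{qve}.

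Suppose that $\min_ix_i=-t<0$, and let $\mathcal I=\{i:x_i=-t\}$. We have $x_jx_k\ge-t$, with equality only if $j$ or $k$ is in $\mathcal I$. For $i\in\mathcal I$, equation \eqref{qve} then forces $a_i=0$, and $b_{ijk}=0$ whenever $j,k\notin\mathcal I$. So the iteration $x\leftarrow a+b(x,x)$, which converges from $0$ to $x^\ast$, keeps the entries in $\mathcal I$ equal to zero. This contradicts $x^\ast>0$. Thus $y\le e$, and \cite[Theorem~3]{BMP} applies.
\end{proof}

\section{Failure for every choice of the bilinear form}\label{forms}
Two nonnegative bilinear forms are \emph{equivalent} if they have the same values $b(x,x)$. The transposition, symmetrization and desymmetrizations of \cite{BMP} all produce equivalent forms.

\begin{theorem}\label{thtwo}
For every $\eps>0$ there is a nonempty open set of QVEs of size $2$, with positive coefficients and $\eps$-close to critical, on which neither method converges from its standard start, whichever equivalent form is used.
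\end{theorem}
\begin{proof}
Fix $\alpha$ slightly larger than $1/2$, put $c=2-1/\alpha$, and let
\[
b(y,u)=\Lambda\begin{bmatrix}y_1u_1\\y_2u_2\end{bmatrix},\qquad
\Lambda=\begin{bmatrix}\alpha&\delta\\ \delta^3&\alpha-\delta\end{bmatrix},\qquad a=e-b(e,e).
\]
Then $H_y=\Lambda\operatorname{diag}(2e-y)$. As $\delta\to0$, we have $\rho(R)\to2\alpha$. Moreover $w=(1,\omega)^T$ with $\omega+\delta^2\omega^2=1$, so $w\to e$. Every QVE satisfies $\|y^\ast\|\le\|b(e,e)\|(2\|y^\ast\|-\|y^\ast\|^2)$, hence $\|y^\ast\|\le2-1/\|b(e,e)\|$. This gives the required closeness.

Let $U_1,U_2$ be small closed balls around $ce_1,ce_2$, disjoint from the line $y_1=y_2$. On them the limit matrix $\alpha\operatorname{diag}(2e-y)$ has a simple dominant eigenvalue. Hence $G\to ce_2$ on $U_1$ and $G\to ce_1$ on $U_2$, and $JG\to0$ on both, uniformly.

The ratio $t=u_2/u_1$ of the entries of $G(y)$ satisfies
\[
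\delta^3(2-y_1)+(\alpha-\delta)(2-y_2)t=\alpha(2-y_1)t+\delta(2-y_2)t^2 .
\]
At $y=e$ this gives $t+t^2=\delta^2$, and implicit differentiation gives $\nabla t=O(\delta)$. So $G(0)=G(e)\to ce_1$ and $JG_e\to0$.

For small $\delta$, each method therefore sends its starting vector into the interior of $U_1$, and each ball into the interior of the other. This persists for all nonnegative forms near $b$. Since $b_{ijk}=0$ for $j\ne k$, all the forms equivalent to a form near $b$ are themselves near $b$.
\end{proof}

\section{Encoding a counter machine}\label{encoding}
Fix a counter machine $\Mach$ for which it is undecidable whether it halts when started with $m$ in its first counter and zero in the others \cite{Min}. We need a simulation by Euler steps whose lengths we do not control. For $\xi\in\R^n$ we write $h=\xi_1$, and we set $\Omega_C=\{\xi:\|\xi\|\le2,\ 0<h\le1/C\}$.

\begin{lemma}\label{machine}
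There is a polynomial map $V:\R^n\to\R^n$, with rational coefficients and divisible by $h^{10}$, with the following property. For every $C\ge1$ there is a computable sequence of rational points $\xi^{[m]}\in\Omega_C$ such that, if a finite or infinite sequence starts within $C(\xi^{[m]}_1)^{10}$ of $\xi^{[m]}$ and each of its steps $\xi\to\tilde\xi$ satisfies
\begin{equation}\label{euler}
\|\tilde\xi-\xi-\tau V(\xi)\|\le C\tau h^{19}\quad\text{for some weight }\tau\in(0,C],
\end{equation}
then
\begin{enumerate}
\item the sequence stays in $\Omega_C$;
\item if $\Mach$ does not halt on $m$, then $|\xi_n|\le0.01$ throughout;
\item if $\Mach$ halts on $m$ and the weights have infinite sum, then eventually $\xi_n\ge0.99$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write a configuration as a vector $X\in\mathbb N^r$ listing the counters and an indicator of each instruction, with $X_r$ the indicator of halting. A step adds a vector in $\{-1,0,1\}^r$ that depends only on which entries vanish; after halting it adds zero. By multi-affine interpolation, the run is $X^{j+1}=X^j+\Delta(\min(X^j,e))$ for a polynomial map $\Delta$ with $\|\Delta\|\le1$ on $[0,1]^r$. Consider the differential equations
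\begin{gather*}
E'=1,\qquad c'=-s,\qquad s'=c,\\
X'=Eg_-Z,\qquad Z'=Eg_+(\Delta(g_1,\dots,g_r)-Z)-Eg_-Z,\\
g_i'=Ev_ig_i(1-g_i)+E^{-2}(1-2g_i),\qquad i\in\{1,\dots,r,+,-\},
\end{gather*}
where $v_i=2X_i-1$ for $i\le r$ and $v_\pm=\pm4s-2$. The initial values are $E=E_0:=m+E_\ast$, $(c,s)=(1,0)$, $X=X^0$, $Z=0$ and $g_i=E_0^{-3}$. Here $E_\ast$ is a large integer depending on $C$.

We first study a continuous, piecewise smooth path with initial error at most $E_0^{-4}$, which satisfies each equation up to an error $E^{-3}$. The errors have total integral $O(E_0^{-2})$, so $E=E_0+t+O(E_0^{-2})$ and $s=\sin t+O(E_0^{-2})$. The $g_i$ cannot leave $[0,1]$, and therefore $\|Z\|\le1+O(E_0^{-2})$.

Suppose that $v_i\le-1/2$ on an interval of length at most $2\pi$. There,
\[
(1-g_i)'\ge\tfrac38E(1-g_i)+\tfrac14E^{-2}\ \text{ if }g_i\ge\tfrac34,\qquad
g_i'\le-\tfrac18Eg_i+2E^{-2}\ \text{ if }g_i\le\tfrac34 .
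\]
So $g_i=O(E^{-3})$ after a delay $O(E^{-1}\log E)<0.1$, and with no delay if this bound holds initially. Symmetrically, $v_i\ge1/2$ leads to $g_i=1-O(E^{-3})$.

Assume that $\|X(2\pi j)-X^j\|\le1/8$, and measure time from $2\pi j$. On $[0,\pi]$ we have $g_-=O(E^{-3})$, so $X$ moves by $O(E^{-2})$. Hence, on $[0.1,\pi]$,
\[
(g_1,\dots,g_r)=\min(X^j,e)+O(E^{-3}),\qquad Z'=Eg_+(X^{j+1}-X^j-Z)+O(E^{-2}).
\]
Since $g_+\ge1/2$ on $[1,2]$, we get $Z(\pi)=X^{j+1}-X^j+O(E^{-2})$. On $[\pi,2\pi]$ we have $g_+=O(E^{-3})$, so $(X+Z)'=O(E^{-2})$ and $Z'=-Eg_-Z+O(E^{-2})$, with $g_-\ge1/2$ on $[\pi+1,\pi+2]$. Thus the error in $X$ grows by $O((E_0+j)^{-2})$ during the period. These increments sum to $O(1/E_0)$. By induction, during the $j$th period $X$ stays within $O(1/E_0)$ of the segment from $X^j$ to $X^{j+1}$.

Now take as coordinates $\xi$ the variables $h=1/E$, $hX_1,\dots,hX_{r-1}$, $c$, $s$, $Z$, $g$ and, last, $X_r$. Along the path they are all bounded by $2$. In these coordinates the vector field $f$ is such that $h^2f$ is a polynomial. Let $V=h^{12}f$, and let $\xi^{[m]}$ be the initial point.

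Traverse a step \eqref{euler} linearly in time $\tau h^{12}$. The step has length $O(Ch^{10})$ and the Jacobian of $f$ is $O(h^{-3})$, so the velocity differs from $f$ by $O(Ch^7)$. In the original variables this error is $O(Ch^5)$, and the initial error is $O(Ch^8)$. For large $E_\ast$ the analysis above applies, by induction on the steps, and yields the three claims.
\end{proof}

For an odd integer $D\ge\deg V$ and $z=(z_0,\dots,z_n)$, we define the homogeneous polynomial map
\[
\hat V(z)=\bigl(0,\ z_0^DV(z_1/z_0,\dots,z_n/z_0)\bigr).
\]
We shall write $z=A\,(1,\xi)$, and call $A$ the \emph{amplitude}.

\section{Building a QVE}\label{building}
It is easier to work with rates than with probabilities. A \emph{system} is a pair $(S,B)$ of a matrix and a bilinear map on $\R^{N-1}$. Put $K_y=S-B(y,\cdot)$ and let $\ell=\ell(y)$ be its rightmost eigenvalue. We assume $\rho:=\ell(0)>0$, and we let $w^TS=\rho w^T$. The map $u=G(y)$ of the system is defined by
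\begin{equation}\label{sysG}
K_yu=\ell u,\qquad w^TB(u,u)=\rho\,w^Tu\ne0 .
\end{equation}
It is analytic in $y$ and in the coefficients wherever it is defined and the two eigenvalues are simple. The system is \emph{admissible at} a vector $v>0$ if
\begin{itemize}
\item[(A1)] all the coefficients of $B$ are positive;
\item[(A2)] the off-diagonal entries of $L:=S-B(v,\cdot)-B(\cdot,v)$ are positive;
\item[(A3)] $K_vv<0$.
\end{itemize}
In this case $K_y$ has positive off-diagonal entries for $y\le v$, so $G(y)$ exists and is positive.

\begin{lemma}\label{realize}
From a rational system, admissible at a rational $v$, and a rational $\eps>0$, one can compute a rational QVE of size $N$ with $a>0$, $b(\cdot,e)>0$ and $1<\rho(R)<1+\eps$, whose map \textup{(}in the sense of Section~\ref{methods}\textup{)} is $\iota\circ G\circ\pi$ near every $Y\le e$. Here
\[
\pi Y=(v_iY_i)_{i<N},\qquad \iota y=(y_1/v_1,\dots,y_{N-1}/v_{N-1},\ \delta y_1/v_1),\qquad 0<\delta<1 .
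\]
From the first step on, the iterates of either method from $e$ \textup{(}or $0$\textup{)} are the images under $\iota$ of its iterates for the system from $v$ \textup{(}or $0$\textup{)}.
\end{lemma}
\begin{proof}
By a diagonal change of variables we may assume $v=e$. The functional $\phi(Y)=(Y_N-\delta Y_1)/(1-\delta)$ satisfies $\phi(e)=1$ and $\phi\circ\iota=0$. With $y=\pi Y$ and $u=\pi U$, set
\[
b(Y,U)=\iota\left[\tau B(y,u)+\phi(U)(\tfrac12I+\tau L)y+\tfrac12\phi(Y)u\right].
\]
Take $\tau>0$ small, and then $\delta$ small. The coefficients with $j,k<N$ are positive by (A1), and the others are nonnegative by (A2). Also $b(e_N,e)>0$, so $b(\cdot,e)>0$. By (A3), $b(e,e)=\iota(e+\tau K_ee)<e$, so $a:=e-b(e,e)>0$. Direct substitution gives
\[
H_Y\,\iota u=\iota\left[(1-\tfrac12\phi(Y))u+\tau K_yu\right],\qquad b(\iota u,\iota u)=\tau\,\iota B(u,u).
\]
Hence $\iota G(y)>0$ is a Perron vector of $H_Y$. For $Y=0$ we find that $\rho(R)=1+\tau\rho$, and that $\iota^T$ maps the Perron vector of $R^T$ to a multiple of $w$. So \eqref{norm} agrees with \eqref{sysG}. The last claim follows from $\pi\iota=I$, from \eqref{dot}, and from $\det(I-\iota\,JG\,\pi)=\det(I-JG)$.
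\end{proof}

We store the vector $z$ in the small differences among many copies of one type. We start from a \emph{base system} in which $S$ has nonnegative off-diagonal entries, the first row is
\[
(K_yu)_1=-u_1+(1-y_1)\beta(u),\qquad \beta(u)=\textstyle\sum_k\beta_ku_k,\quad\beta_k\ge0,\quad\beta_1>0,
\]
and the other rows do not depend on $y$. Replace type $1$ by a rectangular array of copies $(i,j)$ with $n+2$ rows. For fixed $s>0$, the entries of a vector on the copies can be written uniquely as
\[
y_1+sZ_i+W_{ij},\qquad Z=(z_0,\dots,z_n,-z_0-\dots-z_n),\qquad\textstyle\sum_jW_{ij}=0 .
\]
Let $q$ be the coordinates of $W$ in a fixed rational basis. We take enough columns to assign a coordinate $q_\omega$ to each nonempty word $\omega$ over $\{0,\dots,n\}$ of length at most $\deg V+8$. The number of copies is thus an absolute constant.

Let $P(z)=\sum_\omega P_\omega z^\omega$ be a polynomial map of $\R^{n+1}$, where $z^\omega$ is the product of the variables in $\omega$. In the \emph{split system}, the matrix $K$ at a point with coordinates $(y,z,\ast)$ acts on $(u,\zeta,q)$ by
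\begin{equation}\label{split}
\begin{aligned}
u&\mapsto K_yu,\\
\zeta&\mapsto-\kappa\zeta-\theta\beta(u)z+\eta\textstyle\sum_\omega(\mu/s')^{|\omega|}P_\omega q_\omega,\\
q_{\omega i}&\mapsto-\mu q_{\omega i}+s'z_iq_\omega\qquad(q_\emptyset:=u_1).
\end{aligned}
\end{equation}
Unassigned coordinates of $q$ are multiplied by $-\mu$. The last line is the usual evaluation of monomials by a triangular linear system, as in \cite{Val}.

The matrix \eqref{split} is block triangular, and its new eigenvalues are $-\kappa$ and $-\mu$. We shall always have $\kappa,\mu>1$ and $\ell>-1$. Hence $\ell$ and $u$ are those of the base block, $w$ involves only the base coordinates, and back-substitution gives
\begin{equation}\label{zeta}
q_\omega=u_1\Bigl(\frac{s'}{\ell+\mu}\Bigr)^{|\omega|}z^\omega,\qquad
\zeta=\frac{1}{\ell+\kappa}\Bigl(-\theta\beta(u)z+\eta\,u_1P\Bigl(\frac{\mu z}{\ell+\mu}\Bigr)\Bigr).
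\end{equation}
These formulas remain valid if the base block is perturbed, even in a way that depends on $z$. The motion of $(y,z)$ does not depend on $s$ or $s'$.

\begin{lemma}\label{signs}
Let $\bar v>0$ be a base vector with $\bar v_1<1$ and $K_{\bar v}\bar v<0$, let $z^0$ range over a bounded set, and let
\[
0<\theta<1,\qquad\kappa>1+(1-\theta)\beta(\bar v),\qquad\mu>\kappa+\beta(\bar v).
\]
Take $s$, then $s'$, then $|\eta|$ small enough; this can be done locally uniformly in $\theta,\kappa$. Then at $v=(\bar v,z^0,0)$ the split system satisfies \textup{(A3)}, and \textup{(A1), (A2)} with weak inequalities. The entries $B_{ijk}$, and $L_{ik}$ for $i\ne k$, are positive when $i,j$ are copies and $k$ is either a copy or a type with $\beta_k>0$.
\end{lemma}
\begin{proof}
Let $\Pi_0>0$ be the matrix that averages over all the copies, and $\Pi_1\ge0$ the one that averages over each row of the array. First omit $z^0$ and the terms containing $s'$ or $\eta$. On the copies, $B$ is $\beta(u)$ times the positive matrix $(1-\theta)\Pi_0+\theta\Pi_1$ applied to the first argument. The block of $L$ on the copies is
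\[
-\mu I+(\mu-\kappa-\theta\beta(\bar v))\Pi_1+\bigl(\kappa-1-(1-\theta)\beta(\bar v)+(1-\bar v_1)\beta_1\bigr)\Pi_0 ,
\]
and the entry of $L$ from a copy to another type $k$ is $(1-\bar v_1)\beta_k$. All the claims hold in this case. The omitted terms are $O(s)$, $O(s'/s)$ and, for fixed $s,s'$, $O(\eta)$. Apart from the diagonal of $L$, they affect only entries just shown to be positive.
\end{proof}

\section{The Perron iteration}\label{secPI}
For the Perron iteration a base system with one type is enough.

\begin{theorem}\label{thPI}
There is an integer $N$ such that, for every $\eps>0$, there is a computable sequence of rational QVEs $Q_m$ of size $N$, with $a>0$, $R>0$, $1<\rho(R)<1+\eps$ and $\rho(JG_{y^\ast})<1$, with the following property. The exact Perron iteration from $0$ has a regular run on $Q_m$, and it converges if and only if $\Mach$ halts on $m$.
\end{theorem}
\begin{proof}
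Take $\beta(u)=4u_1$, $\bar v=9/10$, $z^0=0$, $\theta=5/6$, $\kappa=5/2$ and $\mu=7$. Then $\ell=3-4y_1$ and $u_1=3/4$. With $D$ as small as possible, let
\[
P(z)=-\tfrac{10}3\bigl(r(z)z+\hat V(z)\bigr),\qquad r(z)=-1+4z_0(z_0-z_n)-z_0^4 .
\]
Add the term $\frac{88}9(\frac34-y_1)u_1\,(1,\xi^{[m]})$ to the second line of \eqref{split}, where $\xi^{[m]}$ comes from Lemma~\ref{machine} with $C=1$. This changes the coefficients by $O(s)$, so the system is admissible by Lemma~\ref{signs} and its proof.

The first iterate has $y_1=3/4$ and $z=(1,\xi^{[m]})$. From then on the added term vanishes and $\ell=0$, so \eqref{zeta} gives $z\mapsto-z-\eta(rz+\hat V(z))$. That is,
\[
A\mapsto-(1+\eta r)A,\qquad\xi\mapsto\xi+\frac{\eta A^{D-1}}{1+\eta r}V(\xi),\qquad r=-1+4A^2(1-\xi_n)-A^4 .
\]
For small $\eta>0$ and any fixed $|\xi_n|\le2$, the map $|A|\mapsto(1+\eta r)|A|$ is increasing on $[0,4]$, and $r<0$ at $|A|=4$. By induction, $0<|A|\le4$ and Lemma~\ref{machine} applies. The entries of the iterates are $3/4+O(s)+O(s')<9/10$.

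If $\Mach$ does not halt, then $r>0$ at $|A|=1$. So $|A|\ge1$ forever, and $A$ alternates in sign. Suppose that $\Mach$ halts and that $A\not\to0$. Then the weights have infinite sum, so eventually $\xi_n\ge0.99$ and $r<-0.9$, which forces $A\to0$. Thus $A\to0$, and the iteration converges.

The only nonzero eigenvalue of $JG$ at the fixed point $(3/4,0,0)$ is $-(1-\eta)$. Lemma~\ref{realize} and Theorem~\ref{thlimit} complete the proof.
\end{proof}

\section{The Perron--Newton method}\label{secPN}
The previous construction relies on a multiplier close to $-1$ at the solution, which Newton's method does not have. We obtain such a multiplier along a cycle of period two instead. The machine runs while the iterates follow the cycle, and its halting pushes them off.

\begin{theorem}\label{thPN}
There is an integer $N$ such that, for every $\eps>0$, there is a computable sequence of rational QVEs $Q_m$ of size $N$, $\eps$-close to critical, with $a>0$, $R>0$ and $I-JG_{y^\ast}$ nonsingular, with the following property. The exact Perron--Newton method from $e$ has a regular run on $Q_m$, and
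\begin{enumerate}
\item if $\Mach$ halts on $m$, then $y^{(k)}\to y^\ast$;
\item otherwise, $\|y^{(k+1)}-y^{(k)}\|>1/2$ for every $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $\eps$ is small and rational, and it suffices to obtain $\|y^\ast\|<10\eps$. We build one system, independent of $m$; the input enters only through $v$. Its parameters are rational, and are fixed in the order
\[
\eps;\quad\sigma;\quad\bar v;\quad D,\mu;\quad A^0;\quad s,s';\quad\theta,\eta;\quad\eta_1,\nu;\quad\delta;\quad\delta'.
\]
The constant $C$ of Lemma~\ref{machine} is chosen last.

\medskip\noindent\emph{Step 1: a base system with a cycle.}
Write $p=y_1$ and, in this proof, $x=1-p$. Let $\gamma=6/(9+4\eps)$, $0<\nu<\sigma<1$, $\delta\ge0$, and
\[
K_yu=\begin{bmatrix}-u_1+x\beta(u)\\ \sigma(u_3-u_2)\\ \sigma(u_1-u_3)\\ \delta u_1-\nu u_4\end{bmatrix},\qquad
\beta(u)=(1-\eps)u_1+\frac{\eps\,u_2}{(1-\gamma)^2}+u_4 .
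\]
Put $t=u_4/u_1$ and $T(\ell)=1-\eps+\eps(1-\gamma)^{-2}(1+\ell/\sigma)^{-2}$. For $u=G(y)$ we have $\beta(u)=u_1(T+t)$ and
\begin{equation}\label{base}
1+\ell=x(T+t),\qquad(\ell+\nu)t=\delta,\qquad u_1=\lambda p,\quad\text{where }\lambda:=\frac\rho{\rho-\ell}.
\end{equation}
The last equation is the quotient of $w_1u_1\beta(u)=\rho w^Tu$ and $w_1p\beta(u)=(\rho-\ell)w^Tu$; its singularity at $p=0$ is removable.

Let $\ell_0(p)>-\sigma$ solve $1+\ell=xT(\ell)$. It is decreasing in $p$, and we define the \emph{corner} $\hat p$ by $\ell_0(\hat p)=-\nu$. For $\delta=0$ the map $G$ has two branches.

On the \emph{main branch} $p<\hat p$, we have $t=0$, $\ell=\ell_0(p)$ and $u_1=\varphi(p):=\rho p/(\rho-\ell_0(p))$. Thus $p^+=\Nw(p)$, where $\Nw$ is the Newton map of $f(p)=p-\varphi(p)$. The root is $p^\ast=1-1/T(0)<8\eps$. Taking $\ell/\sigma$ as the unknown shows that $\varphi$ is analytic in $(p,\sigma)$ up to $\sigma=0$, for $-\eps/2\le p\le4/5$. In that limit, with $r=(\sigma+\rho)/(\sigma+\ell)$, we have $\rho/(\sigma+\rho)=\gamma$ and $p=\eps x(r^2-1)$. Therefore
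\[
\varphi(p)=\frac{\gamma pr}{r-1}=\gamma\left(p+\eps x+\sqrt{\eps x(p+\eps x)}\right)\qquad(\sigma=0).
\]
Here $f''>0$, $f(0)=-2\gamma\eps$ and $f'(0)=\frac83\gamma\eps$, so that $\Nw(0)=3/4$. Hence, for small $\sigma$, there is $r_0>0$ such that $f',f''>0$ on $[-r_0,4/5]$, the point $p_c:=\Nw(0)$ is close to $3/4$, and
\begin{equation}\label{shape}
\Nw'<0\ \text{ on }[-r_0,p^\ast),\qquad p^\ast<\Nw(p)<p\ \text{ on }(p^\ast,4/5].
\end{equation}

On the \emph{flat branch} $\hat p<p<1$, we have $\ell=-\nu$, so $\lambda<1$ is constant. By \eqref{dot} and \eqref{base},
\begin{equation}\label{flat}
p^+=0,\qquad\dot t=-p(T+t)/x<0,\qquad y^+=(0,0,0,u_1\dot t).
\end{equation}
When $\hat p=p_c$, a flat step from $p_c$ to $0$ followed by a main step from $0$ to $p_c$ forms the \emph{reference cycle}. We mark these two steps with the subscripts $1$ and $2$.

Choose $Y\ge1$ larger than every entry of $y^+$ for the main steps from $[-r_0,4/5]$. Let $\bar v=(1-x_0,2Y,Y,Y)$, with $0<x_0<1/20$ so small that $x_0\beta(\bar v)<1-x_0$. Then $K_{\bar v}\bar v<0$ for small $\delta$.

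\medskip\noindent\emph{Step 2: the motion of $z$.}
Split the base system with $P(z)=\hat V(z)-z_0^{D-1}z$. By \eqref{zeta},
\begin{equation}\label{gchi}
\zeta=-gz+\eta\chi P(z),\qquad g=\frac{\theta\beta(u)}{\ell+\kappa},\qquad\chi=\frac{u_1}{\ell+\kappa}\Bigl(\frac\mu{\ell+\mu}\Bigr)^D .
\end{equation}
To a Newton step we associate the scalars
\[
M=-\frac{\dot g}{1+g},\qquad\tau=\frac{\chi+\dot\chi+D\chi(M-1)}{(1+g)M}.
\]
Suppose that $A,\xi,g,\dot g,\chi,\dot\chi$ are bounded and that $M$ is bounded away from zero. We claim that, for small $\eta$,
\begin{equation}\label{onestep}
\begin{aligned}
A^+&=MA\bigl(1-\eta\tau A^{D-1}+O(\eta^2)\bigr),\\
\xi^+&=\xi+\bigl(\eta\tau A^{D-1}+O(\eta^2)\bigr)V(\xi)+O(h^{19}),
\end{aligned}
\end{equation}
where the coefficient of $V(\xi)$ is a scalar. Indeed, with $\tilde g=g+\eta\chi z_0^{D-1}$, equation \eqref{dot} reads
\[
(1+\tilde g)z^+=-\dot{\tilde g}z+\eta(\chi+\dot\chi)\hat V(z)+\eta\chi\,J\hat V_z\,(z^+-z).
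\]
Its zeroth entry gives $A^+=\tilde MA$, with $\tilde M=-\dot{\tilde g}/(1+\tilde g)$. Expanding in $\eta$ yields the first formula. By Euler's identity $J\hat V_z\,z=D\hat V(z)$, we also have
\[
\bigl((1+\tilde g)I-\eta\chi J\hat V_z\bigr)(z^+-\tilde Mz)=\eta\bigl(\chi+\dot\chi+D\chi(\tilde M-1)\bigr)\hat V(z).
\]
The second formula follows, since $z^+-\tilde Mz=A^+(0,\xi^+-\xi)$, $\hat V=O(h^{10})$ and $J\hat V=O(h^9)$. The argument uses only \eqref{gchi}, so it survives the later perturbations of the base block.

\medskip\noindent\emph{Step 3: tuning the cycle.}
Put $\kappa=1+2(1-\theta)\beta(\bar v)$. The product $M_1M_2$ on the reference cycle is continuous in $\theta\in[0,1]$ and vanishes at $\theta=0$. At $\theta=1$ we have $g=u_1/x$ by \eqref{base}, and \eqref{dot} gives
\[
M=\frac{1-p^+}{x}-\frac1{x+u_1}.
\]
As $\sigma\to0$ and then $\eps\to0$, this yields $M_1\to4-\frac43$ and $M_2\to\frac14-1$, so $M_1M_2\to-2$. We may therefore assume that $M_1M_2<-1$ at $\theta=1$. Let $\theta_0\in(0,1)$ be the largest value at which $M_1M_2=-1$. For $\theta>0$, every flat step has $\dot g<0$ by \eqref{flat}. So $M_1>0>M_2$ at $\theta_0$.

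We need $\tau_\ast:=\tau_1+M_1^{D-1}\tau_2\ne0$ at $\theta_0$. In the limit $\mu\to\infty$, the quantities $\chi$ and $\dot\chi$ do not depend on $D$. Then $\tau_\ast=(a_1+b_1D)+M_1^{D-1}(a_2+b_2D)$, where $b_2\ne0$, and $b_1=0$ if $M_1=1$. By Rolle's theorem this function of $D$ has at most three real zeros. So one of the first four odd integers $D\ge\deg V$ works. We fix it, and then fix $\mu$ large.

Now take $\theta$ slightly larger than $\theta_0$, and $\eta$ of the sign of $\tau_\ast$, such that $M_1M_2=-1-2\eta\tau_\ast+o(\eta)$ as $\theta\to\theta_0$. Composing \eqref{onestep} along the reference cycle gives
\begin{equation}\label{twostep}
\begin{aligned}
A^{++}&=-A\bigl(1+\eta\tau_\ast(2-A^{D-1})+o(\eta)\bigr),\\
\xi^{++}&=\xi+\bigl(\eta\tau_\ast A^{D-1}+o(\eta)\bigr)V(\xi)+O(h^{19}).
\end{aligned}
\end{equation}
For small $\eta$, an amplitude with $1\le|A|\le2$ changes sign and returns with $1<|A^{++}|<2$. Moreover, for large $C$ the step $\xi\to\xi^{++}$ satisfies \eqref{euler}, with a weight bounded away from zero. We call a double step with these properties \emph{good}. Formulas \eqref{twostep} still hold if $g,\dot g,\chi,\dot\chi$ differ by $O(\eta^2)$ from their values on the reference cycle.

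\medskip\noindent\emph{Step 4: the halting signal.}
Add $-\eta_1z_nu_4$ to the first row of the base block, with $0<\eta_1\le\eta^2$. For $\delta=0$ this changes neither the main branch nor the corner. The equations \eqref{base} become
\begin{equation}\label{fb}
\begin{gathered}
1+\ell=x(T+t)-\eta_1z_nt,\qquad(\ell+\nu)t=\delta,\\
u_1=\lambda p+\eta_1\Xi,\qquad\Xi:=(\lambda z_n-\zeta_n)\frac t{T+t}.
\end{gathered}
\end{equation}
Let $\delta>0$. We examine the Newton step when $z$ is bounded and $p,\hat p$ are within $O(\eta_1)$ of $p_c$. As $\delta\to0$, the pair $(\ell,t)$ converges uniformly to its value for $\delta=0$, which is within $O(\eta_1)$ of $(\ell_0(p_c),0)$.

The step solves the linear system formed by \eqref{dot} and by the derivatives of \eqref{gchi} and \eqref{fb}. One of its equations is
\begin{equation}\label{compl}
t\,\dot\ell+(\ell+\nu)\,\dot t=0,\qquad\text{with }t>0,\ \ell+\nu>0 .
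\end{equation}
If we replace \eqref{compl} by $\dot\ell=0$, we get a nonsingular system whose solution is close to the flat step at $p_c$, and has $\dot t<0$. If we replace it by $\dot t=0$, we get a nonsingular system whose solution is close to the main step at $p_c$, and has $\dot\ell>0$. We call these the flat and the main solution. The other equations define the line through them, and the left-hand side of \eqref{compl} has opposite signs at the two. Hence $I-JG$ is nonsingular, and the true step is the convex combination
\begin{equation}\label{mix}
(1-\vartheta)\,\text{flat}+\vartheta\,\text{main},\qquad
\frac\vartheta{1-\vartheta}=\frac{(\ell+\nu)\,|\dot t_{\rm flat}|}{t\,\dot\ell_{\rm main}} .
\end{equation}

In the flat solution, $(1-\lambda)p^+=\eta_1(\Xi+\dot\Xi)$. Since $t=O(\eta_1)$, we obtain
\[
p^+_{\rm flat}=\eta_1(C_0z_n+o(1)),\qquad C_0:=\frac{(\lambda+g)\,\dot t}{(1-\lambda)T}<0 .
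\]
Here $C_0$ is evaluated on the flat step of the reference cycle at $\theta_0$, and $o(1)$ refers to $\eta\to0$. Put $d=\eta_1C_0\Nw'(0)>0$, so that
\begin{equation}\label{signal}
\Nw(p^+_{\rm flat})=p_c+d\,(z_n+o(1)).
\end{equation}
Choose $\nu$ so that $\hat p$ is within $d/100$ of $p_c-d/2$. Let $\mathcal U$ be the set of states with
\[
p_c-\tfrac34d\le p\le p_c+5d,\qquad1\le|A|\le2,\qquad\xi\in\Omega_C .
\]
For small $\eta$, and then small $\delta$, two steps from $\mathcal U$ have the following properties.
\begin{itemize}
\item[(P1)] $p^\ast/2<p^{++}<p_c+d(z_n+0.1)$.
\item[(P2)] If $p\ge p_c-d/4$, then $p^{++}>p_c+d(z_n-0.1)$.
\item[(P3)] If $p^{++}\ge p_c-d$, then the double step is good.
\item[(P4)] If $p^{++}\le p_c-\frac23d$, then the method converges.
\end{itemize}

Indeed, $p^+$ lies between $p^+_{\rm flat}$ and $p^+_{\rm main}$, and the latter is close to $\Nw(p_c)<p_c$. So $p^{++}-\Nw(p^+)\to0$ uniformly as $\delta\to0$, and (P1) follows from \eqref{shape} and \eqref{signal}. Under the hypothesis of (P2), $t$ stays away from zero as $\delta\to0$, so $\vartheta\to0$ in \eqref{mix}, and \eqref{signal} applies. Under the hypothesis of (P3), \eqref{shape} forces $p^+=O(d)$, hence $\vartheta=O(d)$. In both steps $g,\dot g,\chi,\dot\chi$ are then within $O(d)=O(\eta^2)$ of their reference values, and \eqref{twostep} applies.

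For (P4), first let $\eta=\delta=0$. The main steps are $(p,z)\mapsto(\Nw(p),M(p)z)$, with $M(p^\ast)=0$. At the fixed point $(p^\ast,0)$ the matrix $I-JG$ is nonsingular, because $f'>0$ and $1+g>0$. So the Newton map is a contraction of a small ball around this point into its interior. By \eqref{shape}, all the states with $p^\ast/2\le p\le p_c$ and $z$ in a given bounded set reach the interior of this ball in a fixed number of main steps. Both facts persist under perturbations of $G$ that are small in $C^2$, and thus hold for small $\eta$. If initially $p\le p_c-\frac23d$, this inequality is preserved. These orbits avoid the corner, so the two facts hold for small $\delta$ as well.

\medskip\noindent\emph{Step 5: the start, and admissibility.}
Let $v=(\bar v,\ A^0(1,\xi^{[m]}),\ 0)$. For $\delta=0$ the first step from $v$ is flat. Let $M_0>0$ be its multiplier at $\theta_0$, with $\eta=\eta_1=0$ and $\hat p=p_c$. Fix $A^0$ so that $|M_2M_0A^0|$ is close to $3/2$. Since $\xi^{[m]}_n=0$, the quantities $z_n,\zeta_n,\dot z_n,\dot\zeta_n$ are $O(h^{10})$ in this step, and so is $p^+$. Thus, for small $\delta$ and large $C$, the second iterate satisfies
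\begin{equation}\label{start}
|p-p_c|<d/10,\qquad1<|A|<2,\qquad\xi=\xi^{[m]}+O(h^{10}).
\end{equation}

In all the steps considered above, $z,\dot z,u_1,\dot u_1$ and $\dot\ell$ are bounded independently of $s$, $s'$ and the later parameters; near the corner this follows from \eqref{mix}. By \eqref{zeta}, the entries of each new iterate on the copies are $p+O(s)+O(s')$, with $p<4/5$. Its other entries are bounded and smaller than $Y$. So $s$ and $s'$ can be fixed in advance in such a way that Lemma~\ref{signs} applies, the entries of $v$ on the copies lie in $(0.9,1)$, and all later iterates are smaller than $v$. For small $\eta_1$, the term added in Step~4 keeps the signs given by that lemma, because $\beta_4>0$.

Finally, on the full space of the split system, add $\delta'ee^T$ to $S$ and $\delta'^2$ to every coefficient of $B$. For small $\delta'>0$ the system is admissible at $v$, for all $m$. Only the base block changes, so \eqref{gchi} and \eqref{onestep} keep their form. Since $\delta>0$ is already fixed, the base block is irreducible. Hence $G$ changes arbitrarily little in $C^2$ on the closures of the bounded sets of states used above. Thus (P1), (P2) and \eqref{start} persist. So do (P3) and (P4), with both thresholds moved to $p_c-\frac34d$.

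\medskip\noindent\emph{Step 6: conclusion.}
By \eqref{start}, (P1), (P3), (P4) and Lemma~\ref{machine}, either the method converges, or the even iterates from the second one on stay in $\mathcal U$ and all their double steps are good.

If $\Mach$ does not halt, then $|z_n|\le0.02$ as long as the even iterates are in $\mathcal U$. By (P2) and induction, they all satisfy $p>p_c-0.12d$ and stay in $\mathcal U$. So $p$ goes from $1-x_0$ to a value near $0$, and then alternates between values near $3/4$ and near $0$.

If $\Mach$ halts, suppose that the even iterates stay in $\mathcal U$. The weights have infinite sum, so eventually $\xi_n\ge0.99$. The sign of $A$ alternates, so at some time $z_n\le-0.99$. Then (P1) gives $p^{++}<p_c-0.89d$, a contradiction. Hence the method converges.

Let $Q_m$ be the QVE that Lemma~\ref{realize} associates with the system and $v$. The fixed point found for (P4) does not depend on $m$, and it is close to $(p^\ast,p^\ast,p^\ast,0;0;0)$. By Theorem~\ref{thlimit}, its image under $\iota$ is $y^\ast$. Hence $\|y^\ast\|<10\eps$.
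\end{proof}

In particular, the local quadratic convergence of the method gives no control on the length of a run.

\begin{corollary}
Let $N$ be as in Theorem~\ref{thPN}, and let $\eps>0$. Consider the rational QVEs of size $N$, $\eps$-close to critical, on which the exact Perron--Newton method has a regular run and converges. No computable function of the coefficients bounds, for all of them, the first $k$ such that $\|y^{(k+1)}-y^{(k)}\|\le1/2$.
\end{corollary}
\begin{proof}
The iterates have real algebraic entries and can be computed exactly. Given such a bound, we could perform that many steps on $Q_m$ and decide whether $\Mach$ halts on $m$.
\end{proof}

\section{Conclusions}\label{concl}
The limit theorem of \cite{BMP} holds without its hypothesis $y\le e$, but its hypothesis of convergence is undecidable. For the Perron--Newton method, convergence is undecidable even in the close-to-critical regime for which the method is intended. So every decidable sufficient condition for convergence misses some of the convergent problems in that regime.

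The undecidability proofs use exact arithmetic and a large dimension, which we have not tried to reduce. They also use nonsymmetric forms. By Theorem~\ref{thtwo}, symmetrization does not guarantee convergence, but we do not know whether it makes convergence decidable. Nor do we know whether Theorem~\ref{thPI} holds in a fixed dimension with $y^\ast$ arbitrarily small.

\end{document}
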